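# Directed cycles and the relative threshold of event-triggered containment control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how large the relative thresholds $k_i$ can be in the event-triggered containment protocol of Sun, Ji, Liu and Lin. To each strongly connected cell of followers we attach a circulation length $\ell$. It equals 2 for undirected and one-vertex cells, and is otherwise at most the length of the longest directed cycle. Suppose that every follower is reachable from a leader and that the trigger has a positive decaying term. For single integrators, $k_i<\sin^2(\pi/\ell)$ then gives Zeno-free containment under both the integral rule and the dynamic rule. The same bound holds for stabilizable linear agents with a suitable Riccati gain if the trigger measures the input. With the Euclidean state norm, it is divided by a constant depending only on the agent model and its Riccati design. For the integral rule the bound is sharp: for every $\ell$ and every larger threshold, we construct a network of planar integrators with a Zeno-free execution that does not converge. For the dynamic rule it is sharp within a factor of four.

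## 1 Introduction

Containment control drives a group of followers to the convex hull of several leaders [2]. Event-triggered control reduces the number of updates needed in such cooperative tasks [3]. In protocols based on combined measurements [4], [5], an agent samples the weighted sum of its relative states and holds it until the sampling error becomes too large. Integral rules [6] and dynamic rules [7], [8] relax this test by letting small errors in the past compensate for a larger error now.

Sun, Ji, Liu and Lin [1] combined these ideas for linear agents on weakly connected digraphs, and called the containment property S-stabilizability. Their static rule compares the integral of the squared error with $k_i$ times that of the squared *held sample*, plus a decaying term. The rule runs on local information. However, their bound on $k_i$ involves the norm of a network matrix and a diagonal Lyapunov scaling of the whole graph. This raises a question: which feature of the topology actually limits $k_i$, and what is the limit?

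For single integrators with a broadcast protocol, local thresholds are known on undirected and weight-balanced graphs [8], [9]. There an agent changes its input whenever a neighbour transmits, so those results do not apply here. Closest in method is the work of Zhang and Li [10], who treat event-triggered sampling as an operator of finite $L^2$ gain. We use this viewpoint for sufficiency. We also use the known principle that short cycles confine a Laplacian to a sector. See Kellogg and Stephens [11] for eigenvalues, Mathieu [12] for cycle decompositions and quadratic forms, and [13], [14] for matrix phases and synchronization.

A small-gain argument alone cannot show that a threshold is optimal, because the errors produced by a triggering rule are far from arbitrary. To our knowledge, the optimal threshold for the rule of [1] was not known even on undirected graphs. Our contributions are the following.

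1. For single integrators that are reachable from the leaders, $k_i<\sin^2(\pi/\ell)$ is sufficient for both rules when the decaying term is positive. A bound on the longest directed cycle is therefore enough to choose $k_i$. The result extends to stabilizable linear agents with a Riccati gain, either with the input norm or with a graph-independent constant factor.
2. For planar integrators under the integral rule, the constant is exact over the networks with circulation length at most $\ell$. The counterexamples obey the rule exactly, allow any decaying term, and start with all agents sampling at time zero.
3. Even for scalar integrators, no positive threshold makes the integral rule work on all digraphs.
4. On a directed ring of $\ell$ planar integrators with a small leader weight, the integral rule can diverge above $\frac43\sin^2(\pi/\ell)$, and the dynamic rule above $4\sin^2(\pi/\ell)$.

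Section 2 gives the graph notions and the problem. Section 3 treats the two rules. Section 4 contains examples, and Section 5 concludes.

## 2 Preliminaries and problem description

Throughout, $\iota=\sqrt{-1}$ and $t_+=\max\{t,0\}$.

### 2.1 Theory of graph

Let $\mathcal F=\{1,\dots,m\}$ be the followers and $\mathcal R$ the leaders. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from follower $j\neq i$. The weight $b_{ij}\ge0$ is positive when it receives information from leader $j$. With $\mathcal L_{\mathcal F}$ the Laplacian of the follower graph, put
$$M=\mathcal L_{\mathcal F}+\operatorname{diag}\Big(\sum_{j\in\mathcal R}b_{ij}\Big).$$

A *cell* is a strongly connected component of the follower graph. It is an *iSCC cell* if it receives nothing from other cells. Order the cells so that $M$ is block lower triangular, with diagonal blocks $M_c$.

By the Perron–Frobenius theorem, $M_c$ has a real eigenvalue $\eta_c$ with positive left and right eigenvectors $l$ and $r$, unique up to scale. For $i,j$ in the cell, put $F_{ij}=l_ia_{ij}r_j$. Then
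$$\sum_jF_{ij}=l_i(M_{ii}-\eta_c)r_i=\sum_jF_{ji}.\tag{1}$$
Thus $F$ is a circulation, and hence a nonnegative combination of unit flows around simple directed cycles.

### 2.2 Basic definitions and lemmas

**Definition 1.** The *circulation length* $\ell_c$ is the least integer $\ell\ge2$ such that $F$ is a nonnegative combination of directed cycles of length at most $\ell$.

This is the cycle length in Mathieu's centering condition [12, Definition 2.1], applied to $F$. One-vertex cells have $\ell_c=2$. So do undirected cells, since $F$ is then symmetric. For any other cell, $\ell_c$ is at most the length of its longest directed cycle, whatever the weights.

Let $\Psi=\operatorname{diag}(l_i/r_i)$. For a vector with one block per follower of the cell, write $\|y\|_\Psi^2=\sum_i\Psi_{ii}\|y_i\|^2$. Define the convex cone
$$\Sigma_\ell=\{0\}\cup\{z\in\mathbb C:|\arg z|\le\pi/2-\pi/\ell\}.$$
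The first lemma is the sector principle of [11], [12] in the form we need.

**Lemma 1.** If $\varsigma\le\eta_c$, then $y^*\Psi(M_c-\varsigma I)y\in\Sigma_{\ell_c}$ for every complex vector $y$.

*Proof.* Write $y_i=r_iz_i$. By (1),
$$y^*\Psi(M_c-\eta_cI)y=\sum_{i,j}F_{ij}\bar z_i(z_i-z_j).$$
A cycle of length $p\le\ell_c$ contributes a nonnegative multiple of the quadratic form of $I-C_p$, where $C_p$ is the cyclic shift. This matrix is normal, and its eigenvalues $1-\mathrm e^{2\pi\iota j/p}$ lie in $\Sigma_p\subset\Sigma_{\ell_c}$. Sum over the cycles and add $(\eta_c-\varsigma)\|y\|_\Psi^2$. ∎

The second lemma is a case of von Neumann's inequality, which we prove directly.

**Lemma 2.** Suppose that $y^*\Psi Zy\in\Sigma_\ell$ for all $y$, and that $L+L^*\ge0$. Then
$$\|(I+Z\otimes L)^{-1}\|_\Psi\le1/\sin(\pi/\ell).$$

*Proof.* Write $L=H+\iota H'$ with $H,H'$ Hermitian and $H\ge0$. Set
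$$U(z)=\big(I+Z\otimes(zH+\iota H')\big)^{-1}.$$
For $\operatorname{Re}z\ge0$, the eigenvalues of $zH+\iota H'$ have nonnegative real parts, while those of $Z$ lie in $\Sigma_\ell$. No product of two such numbers is $-1$. So the rational function $U$ has no pole in the closed right half-plane.

For imaginary $z$, the matrix $zH+\iota H'$ is skew-Hermitian. Diagonalizing it unitarily splits $U(z)$ into blocks $(I+\iota tZ)^{-1}$ with $t$ real. If $\|y\|_\Psi=1$, then
$$\|(I+\iota tZ)y\|_\Psi\ge|1+\iota t\,y^*\Psi Zy|\ge\sin(\pi/\ell),$$
because $\iota t\,y^*\Psi Zy$ is zero or makes an angle of at least $\pi/\ell$ with the negative real axis. The claimed bound therefore holds for $U$ on the imaginary axis. In particular, $U$ has no pole at infinity. The maximum principle gives the bound at $z=1$. ∎

### 2.3 Problem description

The system and protocol of [1] are
$$\dot x_i=Ax_i\quad(i\in\mathcal R),\qquad \dot x_i=Ax_i-BK\hat P_i\quad(i\in\mathcal F),\tag{2}$$
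where $x_i\in\mathbb R^n$ and
$$P_i=\sum_{j\in\mathcal F}a_{ij}(x_i-x_j)+\sum_{j\in\mathcal R}b_{ij}(x_i-x_j).$$
Here $\hat P_i(t)=P_i(t')$, with $t'$ the latest triggering instant of follower $i$. All followers trigger at time 0. Put $e_i=\hat P_i-P_i$ and
$$G_i(t)=\|e_i(t)\|^2-k_i\|\hat P_i(t)\|^2-\beta\mathrm e^{-\sigma t},\qquad k_i,\beta\ge0,\quad\sigma>0.$$

Under the static, or integral, rule, the next triggering instant is
$$\inf\{t>t':f_i(t)>0\},\qquad f_i(t)=\int_{t'}^tG_i(s)\,ds.\tag{3}$$
Under the dynamic rule it is
$$\inf\{t>t':\theta_iG_i(t)>\varphi_i(t)\},\qquad\dot\varphi_i=-\mu_i\varphi_i-\xi_iG_i,\tag{4}$$
with $\theta_i,\mu_i,\xi_i,\varphi_i(0)>0$. The *input-weighted* version of either rule uses $\|Ke_i\|$ and $\|K\hat P_i\|$ in $G_i$.

**Definition 2** ([1]). S-stabilizability is realized if, for every initial state, the distance from each follower to the convex hull of the leaders tends to zero.

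## 3 The main results

### 3.1 Static event-triggered control (SETC)

**Assumption 1.** Each iSCC cell contains a follower that receives information from a leader.

Then every $M_c$ has nonnegative row sums, not all zero, so $\eta:=\min_c\eta_c>0$ and $M^{-1}\ge0$ entrywise. The matrix $[\vartheta_{ij}]=M^{-1}[b_{ij}]$ is nonnegative with unit row sums, and
$$P=(M\otimes I)\tilde x,\qquad \tilde x_i=x_i-\sum_{j\in\mathcal R}\vartheta_{ij}x_j.$$
Hence $P\to0$ implies S-stabilizability. From (2),
$$\dot P=(I\otimes A)P-(M\otimes BK)\hat P.\tag{5}$$

**Assumption 2.** $B$ has full column rank and $K=B^TR$, where $R=R^T>0$ satisfies
$$A^TR+RA-\varsigma RBB^TR\le-\kappa I\tag{6}$$
for some $\kappa>0$ and $0<\varsigma\le\eta$.

Such an $R$ exists whenever $(A,B)$ is stabilizable. Stability without sampling only needs $\varsigma\le2\eta$, so the assumption keeps a gain margin of two. Define
$$J=B(KB)^{-1},\qquad Q=I-JK,\qquad\chi=\|J\|\|K\|+\|Q\|+\frac4\kappa\|Q^TRAJ\|\|K\|.$$
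By *single integrators* we mean $A=0$ and $B=K=I$. They satisfy Assumption 2 with $R=I$ and $\kappa=\varsigma=\eta$, and they have $\chi=1$.

Below, agent matrices such as $K$ act blockwise on stacked vectors.

**Lemma 3.** Under Assumptions 1 and 2, fix a cell and put $s=\sin(\pi/\ell_c)$. The matrix $I\otimes A-M_c\otimes BK$ is Hurwitz. If $\omega\in\mathbb R$ and complex vectors satisfy
$$\iota\omega P=(I\otimes A)P-(M_c\otimes BK)\hat P,\qquad\hat P=P+e,$$
then
$$\|K\hat P\|_\Psi\le s^{-1}\|Ke\|_\Psi,\qquad\|\hat P\|_\Psi\le\chi s^{-1}\|e\|_\Psi.\tag{7}$$

*Proof.* By (6), $A-\lambda BK$ is Hurwitz whenever $\operatorname{Re}\lambda\ge\varsigma$. By Lemma 1, this covers all eigenvalues of $M_c$.

Put $L=K(\iota\omega I-A+\varsigma BK)^{-1}B$. For a vector $u$, let $X=(\iota\omega I-A+\varsigma BK)^{-1}Bu$. Then $Lu=KX$ and
$$2\operatorname{Re}(u^*Lu)=-X^*(A^TR+RA)X+2\varsigma\|Lu\|^2\ge\varsigma\|Lu\|^2.$$
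So $L+L^*\ge0$ and $\|I-\varsigma L\|\le1$. The latter is the classical return-difference inequality [15].

Now put $v=K\hat P$, $Y=-(M_c^{-1}\otimes I)P$ and $v'=v+\varsigma KY$. Each block satisfies $(\iota\omega I-A)Y_i=Bv_i$. Therefore $KY=Lv'$, and
$$v=(I-\varsigma L)v',\qquad Ke=v-KP=\big(I+(M_c-\varsigma I)\otimes L\big)v'.$$
Lemmas 1 and 2 give $\|v\|_\Psi\le\|v'\|_\Psi\le s^{-1}\|Ke\|_\Psi$, which is the first bound.

For the second, put $z=QP_i$. Then $P_i=z+JKP_i$ and $Kz=0$, that is, $z^*RB=0$. Since $(\iota\omega I-A)P_i$ lies in the range of $B$, we get $z^*RAP_i=\iota\omega z^*Rz$. Taking real parts and using (6),
$$\kappa\|z\|^2\le-z^*(A^TR+RA)z=2\operatorname{Re}(z^*RAJKP_i).$$
As $z=Qz$, it follows that $\|QP_i\|\le\frac2\kappa\|Q^TRAJ\|\|KP_i\|$. Also $\|KP\|_\Psi\le2s^{-1}\|Ke\|_\Psi$ by the first bound. Insert these estimates in $\hat P=Jv+Qe+QP$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\beta>0$, and suppose that
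$$k_i<\frac{\sin^2(\pi/\ell_c)}{\chi^2}\quad\text{for every cell }c\text{ and every follower }i\text{ in }c.\tag{8}$$
Then system (2) with rule (3) has no Zeno behavior and realizes S-stabilizability. For the input-weighted rule, the same holds with $\chi$ replaced by 1.

*Proof.* Let $T^*\le\infty$ be the first accumulation time of events. Since $f_i\le0$, summing over the inter-event intervals gives
$$\int_0^T\|e_i\|^2dt\le k_i\int_0^T\|\hat P_i\|^2dt+C\qquad(T<T^*).\tag{9}$$
Here and below, $C$ denotes constants independent of $T$.

We show by induction over the cells that $K\hat P_c$ and $Ke_c$ belong to $L^2[0,T^*)$. By (5),
$$\dot P_c=(I\otimes A-M_c\otimes BK)P_c-(M_c\otimes BK)e_c+d_c.\tag{10}$$
The term $d_c$ is linear in the signals $K\hat P_i$ of earlier cells, so it is in $L^2$. Let $\|\cdot\|_T$ be the $\Psi$-weighted norm of $L^2[0,T]$. Lemma 3, Parseval's identity and causality, followed by (9), give
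$$\|\hat P_c\|_T\le\frac\chi s\|e_c\|_T+C\le\frac\chi s\max_{i\in c}\sqrt{k_i}\,\|\hat P_c\|_T+C.$$
The coefficient on the right is less than one by (8). So $\hat P_c$ and $e_c$ are in $L^2$. For the input-weighted rule, apply the same argument to $K\hat P_c$ and $Ke_c$, using the first bound in (7). This completes the induction.

Each system (10) is now a Hurwitz system with an $L^2$ input. Hence $P$ is bounded on $[0,T^*)$, and so are $\hat P$ and $\dot P$. Thus $\|e_i(t)\|\le C(t-t')$. If $T^*$ were finite, $G_i$ would stay negative for a time of at least $\sqrt\beta\,\mathrm e^{-\sigma T^*/2}/C$ after each event of follower $i$, and events could not accumulate. Therefore $T^*=\infty$, and (10) gives $P\to0$. ∎

**Remark 1.** For general agents, the gain still requires a lower bound on $\eta$, as it does without sampling. Once the gain is fixed, (8) needs only a bound on the cycle lengths in the follower's own cell. For $\beta=0$, the proof gives convergence along every Zeno-free execution.

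The proof used only the averaged inequality (9). Nevertheless, rule (3) itself fails as soon as the constant is exceeded.

**Theorem 2.** Consider single integrators in $\mathbb R^2$. Let $\ell\ge2$ be an integer, and let $k>\sin^2(\pi/\ell)$, $\beta\ge0$ and $\sigma>0$. There is a weakly connected follower network with one leader, satisfying Assumption 1, such that:

- one cell has circulation length at most $\ell$, and all its followers use $k_i=k$;
- every other cell is a single follower with $0<k_i\le1/3$, and so satisfies (8);
- for some initial state, the execution of rule (3) is Zeno-free and does not converge to the leader.

We will construct periodic travelling waves, and then start them from synchronous sampling. Identify $\mathbb R^2$ with $\mathbb C$ and put the leader at 0. Each cell we use has a common leader weight $b>0$ and *reduces to a ring*
$$\dot x_q=-\hat P_q,\qquad P_q=c_0x_q+c_+x_{q+1}+c_-x_{q-1},\qquad q\in\mathbb Z_N.\tag{11}$$
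This means one of two things. Either the cell is this ring, with real coefficients and scalar states. Or each follower is assigned a fixed rotation of some $x_q\in\mathbb C$, and its measurement is then the same rotation of $P_q$. Rule (3) is rotation invariant, so executions of (11) give executions of the cell.

**Definition 3.** A *wave* for (11) is a continuous piecewise linear function $x$ of period $Na$, where $a>0$, whose corners are more than $a$ apart and which has the following property. Put
$$e(t)=-\dot x(t)-c_0x(t)-c_+x(t+a)-c_-x(t-a).$$
Between consecutive corners $t'<t''$, we have $\dot x\ne0$ and $e(t'+)=0$, and the function $f(t)=\int_{t'}^t(|e|^2-k|\dot x|^2)\,ds$ satisfies
$$f<0\text{ on }(t',t''),\qquad f(t'')=0,\qquad\dot f(t''-)>0.\tag{12}$$

Given a wave, $x_q(t)=x(t+qa)$ obeys rule (3) with $\beta=0$ on the whole time axis, with events at its corners. Condition (12) holds, by convexity, whenever $|e|$ is nondecreasing from 0 and has mean square $k|\dot x|^2>0$.

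**Lemma 4.** Suppose that a cell reduces to a ring with a wave, and let $\beta\ge0$ and $\sigma>0$. One can add upstream one-vertex cells with thresholds in $(0,1/3]$, without changing $M_c$, so that some execution in which all followers trigger at time 0 is Zeno-free and does not converge to the leader.

*Proof. Step 1: adding the decaying term.* Shift time so that 0 is not an event time, and put $T=Na$. The internal state of (11) is $y=(x_q,\hat P_q,f_q)_q$. Let $y^*$ be its value on the wave at time 0. Let $\Phi(y,\beta')$ be the state at time $T$ when the rule uses the term $\beta'\mathrm e^{-\sigma t}$, where $\beta'$ is small and of either sign. Then $\Phi(y^*,0)=y^*$.

We claim that $\Phi$ is $C^1$ near $(y^*,0)$. On the wave, each $f_q$ leaves zero with negative slope and satisfies (12). Nearby executions therefore have the same events at nearby times. Take these events in their order on the wave. Positions are affine functions plus finite sums of multiples of ramps $(t-\tau)_+$, and $\tau\mapsto(\cdot-\tau)_+$ is $C^1$ into $L^2[0,T]$. So $f_q$, computed with the motion of $q$ continued linearly past its next event, is $C^1$ in $t$, in $(y,\beta')$, and in the times and samples of earlier events. By the implicit function theorem, the next event time is $C^1$. So is the new sample, because $q\pm1$ have no event near that time. The claim follows by induction.

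Next we use the standard Lyapunov–Perron argument. Let $W=\partial_y\Phi(y^*,0)$, and choose $\varrho\in(\mathrm e^{-\sigma T},1)$ that is not the modulus of an eigenvalue of $W$. On sequences with norm $\sup_{j\ge0}\varrho^{-j}\|\delta_j\|$, the operator $\delta\mapsto(\delta_{j+1}-W\delta_j)_j$ has a bounded right inverse. It is obtained by summing forward on the spectral subspace inside the circle of radius $\varrho$, and backward on the one outside.

The remainder $\Phi(y^*+\delta,\beta')-y^*-W\delta$ is $O(|\beta'|)$ at $\delta=0$, and its Lipschitz constant in $\delta$ is arbitrarily small near $(0,0)$. For small $\beta_0\ge0$, the contraction principle thus gives a sequence with
$$y_{j+1}=\Phi(y_j,\beta_0\mathrm e^{-\sigma jT}),\qquad\|y_j-y^*\|\le C\beta_0\varrho^j.$$
This is a Zeno-free execution with parameter $\beta_0$ that approaches the wave. Take $\beta_0>0$ if $\beta>0$, and $\beta_0=0$ otherwise. Mark the corresponding execution of the cell by $\circ$.

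*Step 2: a synchronous start.* Let $t_i>0$ be the first event of follower $i$ in this execution. Let $p_i\neq0$ be its held sample before $t_i$, and put $E_i=e_i^\circ(t_i-)$. By (12), $|E_i|^2>k|p_i|^2+\beta_0$ for small $\beta_0$. Hence there is a continuous, nondecreasing, piecewise linear $g_i$ with $g_i(0)=0$, $g_i(t_i)=1$ and
$$|E_i|^2\int_0^{t_i}g_i^2\,dt=\int_0^{t_i}\big(k|p_i|^2+\beta_0\mathrm e^{-\sigma t}\big)dt.$$
Put $w_i=e_i^\circ-g_iE_i$ on $[0,t_i)$ and $w_i=0$ afterwards.

Suppose that follower $i$ measures $P_i^\circ+w_i$. At time 0 it samples $p_i$, and its error on $[0,t_i)$ is $g_iE_i$. Its function $f_i$ is convex and first crosses zero at $t_i$. From then on it measures $P_i^\circ$. So its motion is exactly $x_i^\circ$.

*Step 3: producing $w_i$.* The function $w_i$ is continuous, piecewise linear and eventually zero. It is therefore a finite sum of terms $c(1-t/\tau)_+$ with $c\ne0$ and $\tau>0$. Fix a small $\varepsilon>0$. For each term, add a follower that receives only from the leader, with weight $1/\tau$. Give it the initial state $-c/\varepsilon$ and the threshold
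$$\frac13-\frac{\varepsilon^2\tau}{|c|^2}\int_0^\tau\beta_0\mathrm e^{-\sigma t}dt\in(0,1/3].$$
Its error is $t/\tau$ times its held sample $-c/(\varepsilon\tau)$. So its trigger function is convex and first crosses zero at time $\tau$. At that moment it reaches the leader and samples 0, and it never moves again. Its trajectory is $-(c/\varepsilon)(1-t/\tau)_+$.

Let follower $i$ receive from this new follower with weight $\varepsilon$, and lower the leader weight of $i$ by $\varepsilon$. For small $\varepsilon$, all leader weights remain positive. The block $M_c$ is unchanged, and $P_i$ gains the term $c(1-t/\tau)_+$, as required.

Finally, if $\beta>0$, multiply all states by $\sqrt{\beta/\beta_0}$. ∎

Two elementary facts will be used to construct waves. If $\dot x$ jumps by $\Delta_j$ at the corners $s_j$, then
$$2x(t)-x(t+a)-x(t-a)=-a\sum_j\Delta_j\Big(1-\frac{|t-s_j|}a\Big)_+.\tag{13}$$
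Also, for $\tau\ge2a$, the function
$$\Gamma_{\tau,a}(t)=1-\Big(1-\frac ta\Big)_++\Big(1-\frac{\tau-t}a\Big)_+,\qquad0\le t\le\tau,$$
is nondecreasing from 0 to 2 and has mean square $1+2a/(3\tau)$.

**Lemma 5.** With suitable positive weights, a ring of $N$ scalar integrators has a wave in each of these cases:

(a) the ring is directed, $N\ge3$, and $\frac8{3N}<k<\frac43$;

(b) the ring is undirected, $N\ge5$, and $1+\frac4{3N}<k<\frac43$.

*Proof.* Let $x(t)=\frac12-t$ on $[0,1]$ and $x(t+1)=-x(t)$. Take $a=2/N$ and $0<b<2$. In case (a), let
$$P_q=bx_q+\frac{2-b}{2a}(x_q-x_{q+1}).$$
On $(0,1)$ this gives $e(t)=bt+\frac{2-b}a(t-1+a)_+$. In case (b), let
$$P_q=bx_q+\frac{2-b}{4a}(2x_q-x_{q+1}-x_{q-1}).$$
By (13), this gives $e(t)=bt+(1-\frac b2)\Gamma_{1,a}(t)$.

In both cases $e$ increases from 0. Its mean square is continuous in $b$ and tends to $4/3$ as $b\to2$. As $b\to0$, it tends to $4a/3$ in case (a) and to $1+2a/3$ in case (b). Choose $b$ so that it equals $k$. ∎

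To reach $\sin^2(\pi/\ell)$, we let each agent alternate between two velocities that are almost mirror images about $-P_i$. The one that lags behind the rotation is held for most of the time.

**Lemma 6.** Let $\ell\ge3$ and $\sin^2(\pi/\ell)<k<1$. There is a cell of planar integrators, with circulation length at most $\ell$, that reduces to a ring with a wave.

*Proof. Step 1: a wave with complex coefficients.* We first look for $\lambda,\gamma\in\mathbb C$ such that the ring
$$P_q=\lambda x_q+\frac\gamma a(2x_q-x_{q+1}-x_{q-1})\tag{14}$$
has a wave. For an integer $D\ge3$ and a small $h>0$, put
$$\tau_1=1-1/D,\qquad\tau_2=1/D,\qquad a=h/D^2.$$
Let $v$ be nonreal. Give $x$ the velocity $v_1=1$ on $(0,\tau_1h)$ and $v_2=v$ on $(\tau_1h,h)$, and set
$$x(0)=\frac{h(\tau_1+\tau_2v)}{\mathrm e^{\iota h}-1},\qquad x(t+h)=\mathrm e^{\iota h}x(t).$$
Then $x$ is continuous and its corners are more than $2a$ apart. By (13), the conditions $e(t'+)=0$ at the two kinds of corner are
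$$\lambda x(0)-\gamma(1-\mathrm e^{-\iota h}v)=-1,\qquad\lambda\big(x(0)+\tau_1h\big)-\gamma(v-1)=-v.\tag{15}$$

The coefficients extend smoothly to $h=0$, where $x(0)=-\iota(\tau_1+\tau_2v)$. The determinant there is $2x(0)(1-v)\ne0$. So (15) defines $\lambda$ and $\gamma$ as smooth functions of $(v,h)$ near $h=0$. At $h=0$,
$$\gamma=\frac12,\qquad\lambda=-\iota\,\frac{1+v}{2(\tau_1+\tau_2v)}.\tag{16}$$

Measure time on segment $j\in\{1,2\}$ by $u=(t-t')/h\in[0,\tau_j]$. The error is then piecewise linear in $u$, with fixed breakpoints and with coefficients smooth in $(v,h)$. At $h=0$, (13) and (16) give
$$e=\tfrac12(v_{3-j}-v_j)\,\Gamma_{\tau_j,D^{-2}}(u).\tag{17}$$
Let $S_j(v,h)$ be the mean of $|e|^2/|v_j|^2$ over segment $j$. It is smooth, and
$$S_j(v,0)=\frac{|1-v|^2}{4|v_j|^2}\Big(1+\frac2{3D^2\tau_j}\Big).$$

Write $k=\sin^2\alpha$ with $\pi/\ell<\alpha<\pi/2$. The equations $S_1(v,0)=S_2(v,0)=k$ prescribe $|1-v|$ and $|v|$. As $D\to\infty$, these values tend to $2\sin\alpha$ and 1. So for large $D$ there is a nonreal solution $v_*$, and $v_*\to\mathrm e^{2\iota\alpha}$. By (16), the corresponding $\lambda_*$ tends to $-\iota\mathrm e^{\iota\alpha}\cos\alpha$, whose argument is $\alpha-\pi/2$. Fix $D$ so large that $\lambda_*$ lies in the open cone
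$$\mathcal C=\big\{z\neq 0:\ \pi/\ell-\pi/2<\arg z<0\big\}=\big\{b+d(1-\mathrm e^{2\pi\iota/\ell}):b,d>0\big\}.$$

The map $v\mapsto(|1-v|,|v|)$ is a local diffeomorphism off the real axis. The implicit function theorem therefore gives a smooth $v(h)$ with $v(0)=v_*$ and $S_1=S_2=k$. Along this solution,
$$\gamma=\tfrac12+O(h),\qquad\lambda=\lambda_*+O(h).\tag{18}$$

The function $\int_0^u(|e|^2-k|v_j|^2)$ vanishes at both ends of $[0,\tau_j]$ for all small $h$. At $h=0$, (17) shows that it is negative inside and has nonzero slopes at both ends. It depends continuously on $h$ in the $C^1$ norm, so (12) holds for small $h>0$.

Take $h=2\pi/\nu^3$ with $\nu$ a large odd integer, and $N=D^2\nu^3$. Then $x$ has period $2\pi=Na$ and is a wave for (14).

*Step 2: realization with positive weights.* Put $N'=\ell\nu^2$ and $\zeta=\mathrm e^{2\pi\iota/N'}$. Index the followers by $\mathbb Z_{N'}\times\mathbb Z_N$. Follower $g$ receives:

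- from the leader, with weight $b$;
- from $g+(\nu^2,0)$, with weight $d$;
- for each choice of sign, from $g+(\pm1,1)$, $g+(\pm1,-1)$ and $g+(\mp2,0)$, each with weight $w_\pm$.

Setting $x_{(p,q)}=\zeta^px_q$ reduces this network to (14), provided that
$$\frac\gamma a=w_+\zeta+w_-\zeta^{-1},\qquad\lambda=b+d(1-\mathrm e^{2\pi\iota/\ell})+\sum_\pm w_\pm\big(3-2\zeta^{\pm1}-\zeta^{\mp2}\big).\tag{19}$$
The first equation has the real solution
$$2aw_\pm=\frac{\operatorname{Re}\gamma}{\cos(2\pi/N')}\pm\frac{\operatorname{Im}\gamma}{\sin(2\pi/N')}=\frac12+O(\nu^{-1}),$$
where we used (18). Hence $w_\pm>0$ and $w_\pm=O(\nu^3)$.

The first-order terms in $3-2\zeta^{\pm1}-\zeta^{\mp2}$ cancel, so this number is $O(\nu^{-4})$. The sum in (19) is thus $O(\nu^{-1})$. Since $\lambda_*\in\mathcal C$ and $\mathcal C$ is open, the second equation has a solution $b,d>0$ for large $\nu$.

As $\nu$ is odd, the listed displacements generate the finite group, so the followers form one cell. All row and column sums of $M$ equal $b$. We may therefore take $l=r=\mathbf 1$, and $F$ is the adjacency matrix. The edges of weight $d$ split into cycles of length $\ell$. The edges of weight $w_\pm$ split into the triangles with vertices $g$, $g+(\pm1,1)$, $g+(\pm2,0)$. Since $\ell\ge3$, the circulation length is at most $\ell$. ∎

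*Proof of Theorem 2.* First let $k\ge4/3$. Take one follower with leader weight 1 and a nonzero initial state. Its error is $(t-t')\hat P$, so each inter-event time $h$ satisfies $h^2\ge3k\ge4$. From one event to the next its state is multiplied by $1-h$, and $|1-h|\ge1$. It does not converge to the leader.

Now let $k<4/3$. For $\ell=2$, use Lemma 5(b) with $N$ large. For $\ell\ge3$, use Lemma 6 if $k<1$, and Lemma 5(a) with $N=3$ if $k\ge1$. In each case apply Lemma 4. The scalar examples are placed on a line in the plane. ∎

**Corollary 1.** For scalar integrators under rule (3), and for every $k_0>0$, $\beta\ge0$ and $\sigma>0$, S-stabilizability fails on some network that satisfies Assumption 1, uses a threshold below $k_0$ in one cell, and otherwise has only one-vertex cells with thresholds at most $1/3$. Thus no positive threshold is safe for all cells, which is the sense of contribution 3.

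*Proof.* Choose $0<k<\min\{k_0,4/3\}$. Apply Lemma 5(a) with $N$ large, and then Lemma 4. ∎

**Remark 2.** This scalar failure is caused by the integration in (3). The pointwise test $|e_i|^2\le k|\hat P_i|^2$ with $k<1$ forces $P_i$ and $\hat P_i$ to have the same sign. In Lemma 5(a), a long period of small error allows $P_i$ to move all the way to $-\hat P_i$ before the next event.

### 3.2 Dynamic event-triggered control (DETC)

**Theorem 3.** Theorem 1 holds with rule (4) in place of rule (3), for all $\theta_i,\mu_i,\xi_i,\varphi_i(0)>0$.

*Proof.* Since $\theta_iG_i\le\varphi_i$, we have $\dot\varphi_i\ge-(\mu_i+\xi_i/\theta_i)\varphi_i$. Hence $\varphi_i>0$, as in [7]. Integrating the equation for $\varphi_i$ gives $\int_0^TG_i\,dt\le\varphi_i(0)/\xi_i$, which implies (9). Moreover, no event occurs while $G_i<0$. These are the only properties of the rule used in the proof of Theorem 1. ∎

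The last theorem needs no auxiliary followers. It also shows that the order $\ell^{-2}$ is correct when $\ell$ denotes the length of the longest cycle.

**Theorem 4.** Consider $\ell\ge2$ planar single integrators on a directed ring with unit weights. Give them a common leader weight $b>0$, a common threshold $k$, any $\beta\ge0$, and common values of the remaining trigger parameters. Suppose that
$$k>\tfrac43\sin^2(\pi/\ell)\ \text{ under rule (3)},\qquad\text{or}\qquad k>4\sin^2(\pi/\ell)\ \text{ under rule (4)}.$$
Then, for all sufficiently small $b$, there is an unbounded Zeno-free execution.

*Proof.* Put the leader at 0 and start from the regular polygon $x_p(0)=\mathrm e^{2\pi\iota p/\ell}$. By symmetry, all followers trigger together, and $P_p=\lambda x_p$ with $\lambda=b+1-\mathrm e^{2\pi\iota/\ell}$. Between events, $e_p=\lambda(t-t')\hat P_p$.

For an inter-event time $h$, put $\rho=h|\lambda|$. Then $\rho^2\ge3k$ under (3), and $\rho^2\ge k$ under (4). In both cases $\rho\ge\rho_0$ for a constant $\rho_0>2\sin(\pi/\ell)$ independent of $b$, which excludes Zeno behavior. Over the interval, $|x_p|^2$ is multiplied by
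$$|1-h\lambda|^2=1+\rho\big(\rho-2\cos\arg\lambda\big).$$
As $b\to0$, $\cos\arg\lambda\to\sin(\pi/\ell)$. So for small $b$ these factors exceed a fixed number greater than one. If there are only finitely many events, the state eventually grows linearly. ∎

**Remark 3.** Holding the sample turns each velocity outward. The mechanism of Theorem 4 is thus that of cyclic pursuit with an offset angle [16].

## 4 Examples

The values in this section are computed from the formulas above. No simulation is involved. Table 1 lists the thresholds for planar single integrators.

*Table 1. Convergence and divergence thresholds.*

| $\ell$ | 2 | 3 | 4 | 6 | 20 |
|---|---|---|---|---|---|
| Bound (8), sharp for SETC | 1 | 3/4 | 1/2 | 1/4 | 0.0245 |
| Ring in Theorem 4, SETC | 4/3 | 1 | 2/3 | 1/3 | 0.0326 |
| Ring in Theorem 4, DETC | 4 | 3 | 2 | 1 | 0.0979 |

For Lemma 5(a), take 20 scalar followers on a directed ring with edge weight 9 and leader weight $0.2$. The error is $e(t)=0.2t+18(t-0.9)_+$. Its mean square is $k\approx0.156$. With this threshold and $\beta=0$, the ring sustains a triangular oscillation of period 2.

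Finally, consider the unstable agent used in [1],
$$A=\begin{bmatrix}1&1\\2&-3\end{bmatrix},\qquad B=\begin{bmatrix}-1\\0\end{bmatrix}.$$
Inequality (6) holds with $R=11I$, $\varsigma=1$ and $\kappa=44$. This gives $K=[-11\ \ 0]$ and $\chi=4$. Let $\beta>0$. On every undirected or acyclic follower network with $\eta\ge1$, both rules then admit all $k_i<1/16$, and their input-weighted versions admit all $k_i<1$.

## 5 Conclusion

Under Assumptions 1 and 2, the relative threshold in the protocol of [1] can be chosen from the agent design and the cycle lengths in each cell. For planar single integrators under the integral rule, the supremum of the thresholds that are safe for all cells of circulation length at most $\ell$ is exactly $\sin^2(\pi/\ell)$. This is a worst-case statement, and a particular network may tolerate more.

Three questions remain open. If the longest cycle is prescribed instead of the circulation length, we have determined the constant only within a factor of $4/3$. For the dynamic rule, the factor is 4. For scalar integrators under the integral rule with $\ell\ge3$, the threshold lies between $\sin^2(\pi/\ell)$ and $8/(3\ell)$, and we do not know its order.
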